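# A Short Proof of the Complexity Bound for Conjugate Gradients with Adaptive Ellipsoid Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro, O'Neal and Nemirovski introduced an adaptively preconditioned conjugate gradient algorithm for systems $Ax=b$, where $A$ is a symmetric $n\times n$ matrix with $A\succeq I$. For suitable parameters and in exact arithmetic, they showed that it finds an $\epsilon$-solution in $\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})$ steps. We give a short proof of their theorem which assumes only textbook properties of the conjugate gradient method. For the same algorithm and under the same hypotheses, the proof yields the stronger bound $\mathcal O(\log\det A+\lceil\log\epsilon^{-1}\rceil)$, with explicit constants.

**Keywords:** Conjugate gradient method, adaptive preconditioning, ellipsoid method, determinant, iteration complexity.

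**AMS subject classifications:** 65F08, 65F10, 65F35.

## 1 Introduction

This paper concerns the iterative solution of $Ax=b$ for a symmetric positive definite $n\times n$ matrix $A$. The usual choice for this task is the conjugate gradient (CG) method of Hestenes and Stiefel [6], or its preconditioned version (PCG). Its best-known error bound deteriorates as the condition number grows, which makes it attractive to improve the preconditioner while the method runs.

Monteiro, O'Neal and Nemirovski [8] designed such a scheme, Algorithm APCG, for matrices $A\succeq I$. When the Rayleigh quotient of the preconditioned gradient exceeds a threshold $\nu>n$, the algorithm applies an ellipsoid-type update to the preconditioner. It then backtracks one iteration or restarts, according to a rule with a parameter $\delta\in(0,1)$. Let

$$
\psi:=\frac{\nu}{n},\qquad \sigma:=\psi^{-1}-1+\log\psi>0,\qquad N_\psi:=\frac{\log\det A}{\sigma}.\tag{1}
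$$

Their main result [8, Theorem 4.1] assumes exact arithmetic, $\nu=\mathcal O(n)$ and $\max\{(1-\delta)^{-1},\delta^{-1}\}=\mathcal O(1)$. It states that the algorithm finds an $\epsilon$-solution in

$$
\mathcal O\left(N_\psi+\sqrt n\log\epsilon^{-1}\right)\tag{2}
$$

steps. The proof in [8], which is the only one known to us, compresses the preconditioned matrix to a Krylov subspace and locates the spectrum of the compression. It then applies the Chebyshev bound to an auxiliary energy, transfers the estimate to the true energy, and chains the estimates across restarts.

We replace that analysis by two observations. First, the preconditioned matrix, once normalized, is always $\succeq I$ and has determinant at most $\det A$. These two facts alone imply that the $i$th PCG iterate has relative energy at most $4^{-i}\det A$. Second, no convergence rate is needed for the iterations that precede a restart. A restart lowers the iteration index by less than $n$, and it occurs only after $\Omega(n)$ updates, so its cost can be charged to those updates. Together, these observations prove (2) without the factor $\sqrt n$ and without the hypothesis $\delta^{-1}=\mathcal O(1)$.

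The ingredients have a long history. Bounding the CG error by a polynomial that vanishes at the largest eigenvalues is classical; see Axelsson and Lindskog [2]. Determinants enter CG bounds through Kaporin's K-condition number [7] (see also [1]), and our Lemma 3.2 is an elementary estimate in this tradition. Dunagan and Harvey [4] and Vladu [11] use a determinant potential to analyze other algorithms with rank-one preconditioner updates. Viewing an ellipsoid update as a combination of quadratic inequalities is also standard [3, 9]. The algorithm, the properties of its update, its invariants, and the bounds on the numbers of updates and restarts are due to [8], and we prove all that we use of them. Our contribution is to show that these facts already give the theorem by way of the two observations above.

Subsection 1.1 fixes notation. Section 2 treats the ellipsoid update. Section 3 recalls the PCG method and proves the determinant bound. Section 4 states Algorithm APCG and proves the main theorem, and Section 5 comments on its scope.

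### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. With $x_*:=A^{-1}b$, the *energy* of a point $x$ is

$$
\Phi_A(x):=\tfrac12(x-x_*)^TA(x-x_*).
$$

An *$\epsilon$-solution* is a point whose energy is at most $\epsilon$ times that of the initial point. We take $0<\epsilon<1$, since no step is needed when $\epsilon\ge1$. Bounds such as (2) are understood to be rounded up, because even $A=I$ may require one step. As in [8], arithmetic is exact, and the update formula requires $n\ge2$.

## 2 The Ellipsoid Update

This section defines the update matrix of [8] and verifies its properties directly.

Let $\widehat A\succeq I$ and $\nu>n$, and let $w$ satisfy $w^T\widehat Aw>\nu\|w\|^2$. Set

$$
p:=\frac{\widehat Aw}{\|\widehat Aw\|},\qquad \tau:=\frac{\sqrt{w^T\widehat Aw}}{\|\widehat Aw\|},\qquad \theta:=\tau\sqrt n.\tag{3}
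$$

The Cauchy–Schwarz inequality gives $\tau^2\le\|w\|^2/(w^T\widehat Aw)<1/\nu$, so $0<\theta^2<\psi^{-1}<1$. Define

$$
\mu:=\sqrt{\frac{n-\theta^2}{n-1}},\qquad F:=\mu(I-pp^T)+\theta pp^T.\tag{4}
$$

Since $\mu^2=1+(1-\theta^2)/(n-1)$, we have

$$
0<(n-1)\log\mu^2\le1-\theta^2<1.\tag{5}
$$

**Lemma 2.1** *Under the above assumptions, $F\widehat AF\succeq I$ and $(\det F)^2\le e^{-\sigma}$.*

**Proof:** For every $z$, the Cauchy–Schwarz inequality gives $(z^T\widehat Aw)^2\le(z^T\widehat Az)(w^T\widehat Aw)$. This says that $\tau^{-2}pp^T\preceq\widehat A$. Moreover,

$$
F^{-2}=\mu^{-2}I+(1-\mu^{-2})\,\tau^{-2}pp^T.
$$

Indeed, both sides act as $\mu^{-2}$ on $p^\perp$, and the right side multiplies $p$ by

$$
\frac{n-1}{n-\theta^2}+\frac{1-\theta^2}{n-\theta^2}\cdot\frac n{\theta^2}=\frac1{\theta^2}.
$$

Thus $F^{-2}$ is a convex combination of two matrices that are $\preceq\widehat A$. Hence $F^{-2}\preceq\widehat A$, which is the first claim. For the second, use (5) and the fact that $\log t+1-t$ increases on $(0,1]$:

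$$
\log\left[(\det F)^2\right]=\log\theta^2+(n-1)\log\mu^2\le\log\theta^2+1-\theta^2\le\log\psi^{-1}+1-\psi^{-1}=-\sigma.\qquad∎
$$

## 3 The Conjugate Gradient Method

Here the preconditioner is a fixed invertible matrix $Z$. Subsection 3.1 lists the classical facts we need, and Subsection 3.2 derives our only convergence estimate.

### 3.1 Review of Classical Properties

Write $g_k:=Ax_k-b$ and $\gamma_k:=g_k^TZZ^Tg_k$. The PCG method starts from a point $x_0$. Provided $g_k\ne0$, its iteration $k$ is

$$
d_k=-ZZ^Tg_k+\frac{\gamma_k}{\gamma_{k-1}}d_{k-1},\qquad \alpha_k=\frac{\gamma_k}{d_k^TAd_k},\qquad x_{k+1}=x_k+\alpha_kd_k,\tag{6}
$$

where the term with $d_{k-1}$ is omitted for $k=0$.

Two properties can be read off from (6). Iterations $0,\dots,k$ depend on $Z$ only through the vectors $ZZ^Tg_0,\dots,ZZ^Tg_k$. Also, multiplying $Z$ by a scalar $c\neq0$ multiplies $d_k$ by $c^2$ and $\alpha_k$ by $c^{-2}$, and so leaves the iterates unchanged.

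**Proposition 3.1** *Let $x_0,\dots,x_i$ be PCG iterates, and put $\widehat A:=Z^TAZ$ and $\hat g_k:=Z^Tg_k$. Then:*

*(a) The vectors $\hat g_0,\dots,\hat g_i$ are pairwise orthogonal. In particular, $i\le n-1$ if $g_i\neq0$.*

*(b) $\hat g_i^T\widehat A\hat g_k=0$ for $0\le k\le i-2$.*

*(c) For every real polynomial $P$ of degree at most $i$ with $P(0)=1$,*

$$
\Phi_A(x_i)\le\max_\lambda P(\lambda)^2\;\Phi_A(x_0),
$$

*where $\lambda$ ranges over the eigenvalues of $\widehat A$. In particular, $\Phi_A(x_i)\le\Phi_A(x_0)$.*

**Proof:** The points $Z^{-1}(x_k-x_0)$ are the ordinary CG iterates for $\widehat Ay=-\hat g_0$ started at the origin. Their gradients are $\hat g_k$ and their energies are $\Phi_A(x_k)$. So (a) and (c) are the textbook orthogonality and polynomial approximation properties of CG [10, Theorems 38.1 and 38.3]. By (6) and the identity $Ad_j=(g_{j+1}-g_j)/\alpha_j$, the vector $\widehat A\hat g_k=Z^TA(ZZ^Tg_k)$ lies in the span of $\hat g_0,\dots,\hat g_{k+1}$. Hence (b) follows from (a). ∎

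### 3.2 A Determinant Bound for the PCG Method

**Lemma 3.2** *If $\widehat A=Z^TAZ\succeq I$, then every PCG iterate satisfies*

$$
\Phi_A(x_i)\le4^{-i}\det(\widehat A)\,\Phi_A(x_0).
$$

**Proof:** We may assume $g_i\ne0$, so that $i<n$. Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $\widehat A$, and take $P(t):=\prod_{k=1}^i(1-t/\lambda_k)$. This polynomial vanishes at $\lambda_1,\dots,\lambda_i$. At $\lambda_j$ with $j>i$, its $k$th factor lies in $[0,\,1-1/\lambda_k]$. Since $(\lambda-2)^2\ge0$ gives $1-1/\lambda\le\lambda/4$ for $\lambda>0$,

$$
P(\lambda_j)^2\le P(\lambda_j)\le\prod_{k=1}^i\frac{\lambda_k}4\le4^{-i}\det\widehat A.
$$

Now apply Proposition 3.1(c). ∎

## 4 The Adaptive PCG Algorithm

We now state the algorithm of [8], check its two invariants, and count its steps. As in the description of the method in [8, Section 4], $\gamma_k=\|Z^Tg_k\|^2$ always refers to the current $Z$.

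**Algorithm APCG**

**Start:** The data are $A\succeq I$, vectors $b,x_0\in\mathbb R^n$, and constants $\nu>n$ and $\delta,\epsilon\in(0,1)$.

1. Set $\Phi_0=\Phi_A(x_0)$ and $Z=I$.
2. Set $i=0$ and $\xi=1$.
3. **While** $\Phi_A(x_i)>\epsilon\Phi_0$ **do**
   - (a) **While** $g_i^TZ(Z^TAZ)Z^Tg_i>\nu\gamma_i$ **do**
     - *Update:* compute $\mu$ and $F$ from (3) and (4), with $w=\xi^{-1/2}Z^Tg_i$ and $\widehat A=\xi^{-1}Z^TAZ$. Set $Z\leftarrow ZF/\mu$ and $\xi\leftarrow\xi/\mu^2$.
     - *Restart:* if $\xi\le\delta$, set $Z\leftarrow\xi^{-1/2}Z$ and $x_0\leftarrow x_i$, and go to line 2.
     - *Backtrack:* otherwise, set $i\leftarrow\max\{i-1,0\}$.
   - (b) Compute $d_i$ and $x_{i+1}$ by (6), and set $i\leftarrow i+1$.

Following [8], a *step* is (i) an execution of line 3(b), (ii) an update followed by a backtrack, or (iii) an update followed by a restart, including line 2. When a step begins, each of $x_0,\dots,x_i$ has already been found in line 3 to have energy above $\epsilon\Phi_0$. In particular, $g_i\ne0$.

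**Lemma 4.1** *Let $C:=\xi^{-1/2}Z$, and let $u$ be the number of updates made so far. The following statements hold initially and after every step:*

*(a) $C^TAC\succeq I$ and $\det(C^TAC)\le e^{-\sigma u}\det A$.*

*(b) The points $x_0,\dots,x_i$ and directions $d_0,\dots,d_{i-1}$ are those that the PCG method generates from the current $x_0$ with the current $Z$.*

**Proof:** Both statements hold initially, and a step of type (i) preserves them.

(a) In an update, $\widehat A=C^TAC\succeq I$. We always have $\xi\le1$, because $\mu>1$. The test in line 3(a) therefore gives $w^T\widehat Aw>\xi^{-1}\nu\|w\|^2\ge\nu\|w\|^2$, and Lemma 2.1 applies. The update replaces $C$ by $CF$, while restarting and backtracking leave $C$ unchanged. This proves (a).

(b) There is nothing to prove if the step ends with $i=0$. So consider a step of type (ii) that begins with $i\ge2$. The vector $p$ is parallel to $(Z^TAZ)Z^Tg_i$, so Proposition 3.1(b) gives $p\perp Z^Tg_k$ for $k\le i-2$. The symmetric matrix $H:=F/\mu$ is the identity on $p^\perp$, and hence

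$$
(ZH)(ZH)^Tg_k=ZZ^Tg_k\qquad(0\le k\le i-2).
$$

Thus iterations $0,\dots,i-2$ are the same for $ZH$ as for $Z$. They produce exactly the points and directions retained after the backtrack. ∎

**Theorem 4.2** *Let $n\ge2$, $A\succeq I$, $\nu>n$ and $\delta,\epsilon\in(0,1)$. In exact arithmetic, Algorithm APCG stops at a point with $\Phi_A(x_i)\le\epsilon\Phi_0$ after at most*

$$
\left(2+\frac1{\log\delta^{-1}}\right)N_\psi+K\tag{7}
$$

*steps, where $N_\psi$ is given by (1) and $K:=\lceil\log_4(\epsilon^{-1}\det A)\rceil$. If $\nu=\mathcal O(n)$ and $(1-\delta)^{-1}=\mathcal O(1)$, this number is $\mathcal O(N_\psi+\lceil\log\epsilon^{-1}\rceil)$, and in particular (2) holds.*

**Proof:** Consider the algorithm after any finite number of steps. Suppose that $s$ of them are of type (i) and $u$ are updates, and that $r$ of the updates led to restarts. By Lemma 4.1(a), $1\le e^{-\sigma u}\det A$, so $u\le N_\psi$.

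Before each restart, $\log\xi$ falls from $0$ to $\log\delta$ or below. By (5), an update lowers it by less than $1/(n-1)$. Hence

$$
(n-1)r\le\frac{u}{\log\delta^{-1}}.\tag{8}
$$

Next we bound the index $i$. By Lemma 4.1(b) and Proposition 3.1(c), a restart does not increase $\Phi_A(x_0)$, so $\Phi_A(x_0)\le\Phi_0$ throughout. Since $C$ is a scalar multiple of $Z$, the point $x_i$ is also the $i$th PCG iterate for the preconditioner $C$. Lemmas 3.2 and 4.1(a) then give, after every step,

$$
\Phi_A(x_i)\le4^{-i}\det(A)\,\Phi_0.
$$

The stopping test follows each increase of $i$, so the algorithm stops if $i$ ever reaches $K$. Thus $i\le K$.

A step of type (i) raises $i$ by one. A backtrack lowers it by at most one, and a restart lowers it by at most $n-1$, by Proposition 3.1(a). Therefore $s-u-(n-1)r\le i\le K$. Combining this with (8) and $u\le N_\psi$, we obtain

$$
s+u\le2u+(n-1)r+K\le\left(2+\frac1{\log\delta^{-1}}\right)N_\psi+K.
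$$

This proves termination and the bound (7). The last assertion follows from $\log\delta^{-1}\ge1-\delta$ and $\log\det A=\sigma N_\psi\le N_\psi\log\psi$. ∎

For fixed $\psi>1$ and fixed $\delta$, such as $\nu=2n$ and $\delta=1/2$, the bound is $\mathcal O(\log\det A+\lceil\log\epsilon^{-1}\rceil)$.

## 5 Concluding Remarks

The proof uses the test in line 3(a) only to show that each update reduces the determinant. It never uses the fact that the retained iterates have small Rayleigh quotients. This is why it can dispense with the rate estimate of [8, Theorem 3.2], the five lemmas behind that estimate, and the steepest descent analysis on which they rely. The direct verification in Lemma 2.1 also removes the appeal to Todd's minimum-volume ellipsoid theorem [9].

With $Z=I$, Lemma 3.2 shows that the ordinary CG method needs at most $K$ iterations when $A\succeq I$. Consequently, neither (2) nor (7) shows an advantage of adaptive preconditioning in exact arithmetic. The practical motivation in [8] is finite-precision computation, where orthogonality is lost and bounds obtained by annihilating large eigenvalues can fail [5]. Like the original theorem, Theorem 4.2 makes no claim about that setting.
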